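# How Many Samples Does a Tight Generalization Bound Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gastpar, Nachum, Shafer and Weinberger showed that every class of VC dimension $d$ has a subclass whose interpolating learning rules admit no tight generalization bound: with $m\le\sqrt d/10$ samples, every estimate of the population loss is off by about $1/4$ with probability at least $1/6$. We determine the best possible form of this theorem, up to logarithmic factors. First, for $m=o(\sqrt d)$ we raise both constants to their optimal value $1/2$. Next, we extend the theorem to sample sizes linear in $d$, where the estimate is off by more than $\varepsilon$ with probability $\Omega(\min\{1,\sqrt d/(\varepsilon^2m)\})$. We prove that this cannot be improved by more than a factor $O(\log^3 d)$. Finally, for fixed $\varepsilon$, we determine up to constants the failure probability for the hardest learning rule on a domain of size $d$.

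## 1 Introduction

A generalization bound is a number $b(S)$, computed from the training set $S$, that is likely to exceed the population loss $L_{\mathcal D}(A(S))$ of a learning rule $A$. It is tight if it is also likely to be close to that loss. A tight bound therefore tells us whether learning has succeeded, without using further data.

Gastpar et al. (2025, Theorem 1 of the arXiv version) proved that this can be impossible, even for a bound tailored to the rule and to a given collection of distributions. Their theorem applies inside every class of VC dimension $d$, but only for $m\le\sqrt d/10$ samples. Learning such a class takes order $d$ samples, so the theorem leaves out most of the overparameterized regime.

> **Question.** For which sample sizes, precisions and confidences does VC dimension $d$ rule out tight generalization bounds?

We answer this question up to logarithmic factors, for all sample sizes up to a constant fraction of $d$.

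### 1.1 Setting

We use the definitions of Gastpar et al. (2025). A learning rule is a map $A:(\mathcal X\times\{\pm1\})^m\to\{\pm1\}^{\mathcal X}$. The population loss is $L_{\mathcal D}(h)=\mathbb P_{(x,y)\sim\mathcal D}[h(x)\ne y]$. An estimator $\mathcal E$ is a real-valued function of the sample.

**Definition 1 (Estimability).** Let $\mathbb D$ be a collection of distributions. The pair $(A,\mathbb D)$ is *$(\varepsilon,\delta,m)$-uniformly estimable* if some estimator satisfies
$$\mathbb P_{S\sim\mathcal D^m}\big[\,|\mathcal E(S)-L_{\mathcal D}(A(S))|>\varepsilon\,\big]\le\delta$$
for all $\mathcal D\in\mathbb D$. It is *estimable on average* if the inequality holds when $\mathcal D$ is drawn from the uniform distribution $\mathrm U(\mathbb D)$.

The estimator may depend on $A$ and $\mathbb D$. A tight bound is an accurate estimator, and an accurate estimator gives the tight bound $\mathcal E(S)+\varepsilon$.

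**Definition 2 (Interpolation).** Let $\mathcal F_S$ be the set of functions in $\mathcal F$ that label all of $S$ correctly. A rule is *$\mathcal F$-interpolating* if $A(S)\in\mathcal F_S$ whenever $\mathcal F_S\neq\varnothing$. A distribution is *$\mathcal F$-realizable* if some $f\in\mathcal F$ has loss $0$ on it.

### 1.2 Examples

The first example limits what any inestimability theorem can say.

**Example 1 (Guessing).** The constant estimate $1/2$ is never off by more than $1/2$. Also, for any $A$ and $\mathbb D$, one of the constants $1/4$ and $3/4$ is within $1/4$ of the loss with probability at least $1/2$ on average. So no error above $1/2$ can be forced, and no error above $1/4$ can be forced with probability above $1/2$. $\square$

On a large enough domain, both limits can be approached together.

**Example 2 (Two polynomials).** Let $\mathcal X=\mathbb F_q^2$. Consider the polynomials of degree at most $m$ whose coefficient of $x^m$ is $0$ or $1$. Each defines a hypothesis, which is positive exactly on its graph, and a distribution, which is uniform on that graph with positive labels. Any $m$ examples with distinct first coordinates leave two equally likely polynomials, and these agree nowhere else. Whichever one the rule selects, its loss is $0$ or $1-m/q$ with equal probability. $\square$

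Example 2 needs $q\gg m^2$, and hence $|\mathcal X|\gg m^4$, because repeated examples make the amount of information in the sample unpredictable. Repetitions are central to all of our results.

### 1.3 Our Results

We begin with the sample sizes treated by Gastpar et al. (2025).

**Theorem (Informal version of Theorem 1).** *If $m=o(\sqrt d)$, then every class of VC dimension $d$ has a subclass $\mathcal F$ and realizable distributions on which no $\mathcal F$-interpolating rule is $(1/2-o(1),\,1/2-o(1),\,m)$-estimable on average.*

Our main result covers larger samples, and it comes with a converse.

**Theorem (Informal version of Theorems 2 and 3).** *For $m\le cd$ and $\varepsilon\le0.49$, the largest failure probability at precision $\varepsilon$ that can be forced in this way, inside every class of VC dimension $d$, is*
$$\min\Big\{1,\ \frac{\sqrt d}{\varepsilon^2m}\Big\},$$
*up to a factor $O(\log^3d)$.*

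The lower bound uses a random tree of nested sets, in which each level is ambiguous for a different number of distinct examples. The upper bound applies leave-one-out estimation to a stable vector representation of the consistent hypotheses.

The lower bounds compare as follows.

| | Sample size | Error | Probability |
|---|---|---|---|
| Gastpar et al. (2025) | $m\le\sqrt d/10$ | $1/4-o(1)$ | $1/6$ |
| Theorem 1 | $m\le\sqrt d/10$ | $0.45-o(1)$ | $0.4-o(1)$ |
| Theorem 1 | $m=o(\sqrt d)$ | $1/2-o(1)$ | $1/2-o(1)$ |
| Theorem 2 | $\sqrt d\le m\le cd$ | $\Omega(d^{1/4}/\sqrt m)$ | $\Omega(1)$ |
| Theorem 2 | $\sqrt d\le m\le cd$ | $0.49$ | $\Omega(\sqrt d/m)$ |

These bounds hold for all interpolating rules at once. Our last result concerns the single hardest rule.

**Theorem (Informal version of Theorem 4).** *Fix $\varepsilon<1/2$, let $m\le cd$, and set $w=2+m/\sqrt d$. For the hardest learning rule on a domain of size $d$, the optimal worst-case failure probability is $\Theta(\log(w)/w)$.*

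### 1.4 Related Works

Our lower bounds build on the argument of Gastpar et al. (2025), in which the sample leaves a few equally likely hypotheses that are far apart. Gastpar et al. (2024) studied rules biased towards subspaces of linear functions over finite fields. They obtained errors close to $1/2$ for multiclass problems on exponentially large domains. Elder (2016) used linear codes to create posterior uncertainty in adaptive data analysis. Example 2, Theorem 1 and the lower bound in Theorem 4 draw on these two works. The tree in Theorem 2 is a form of superposition coding (Cover, 1972).

The closest recent work concerns estimating the probability of an event selected using the sample. Feldman, Kale, Raman, Talwar and Tewari (2026) formulate this problem and give inestimable rules on domains of size $O(m^2)$. Feldman, Kale, Majid and Talwar (2026) address the gap between $\sqrt d$ and $d$ samples using sample amplification.

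We know these two papers only from excerpts, and so we do not compare rates with them. We claim no priority for applying amplification to this problem, or for the conclusion that roughly $\sqrt d$ samples suffice at constant precision and confidence. The upper bound in Theorem 4 may overlap with their results. In their problem one selection rule is given. Theorems 1–3 instead concern subclasses on which *every* interpolating rule is inestimable, and they match in all of $d$, $m$ and $\varepsilon$.

Sample amplification is due to Axelrod et al. (2020), and Lemma 4 is a weighted one-step version of it. Controlling posterior correlations through the decrease of an entropy goes back to Montanari (2008) and Raghavendra and Tan (2012). Our leave-one-out calculation is in the tradition of Rogers and Wagner (1978) and Kale et al. (2011). Matrix entropy is a standard potential in online learning (Tsuda et al., 2005).

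### 1.5 Preliminaries

**Notation for lower bounds.** Given $\mathcal H$ of VC dimension $d$, fix a shattered set $\mathcal X_d$ of size $d$. For nonempty $B\subseteq\mathcal X_d$, fix $f_B\in\mathcal H$ that equals $+1$ on $B$ and $-1$ on $\mathcal X_d\setminus B$. Let $\mathcal D_B=\mathrm U(B\times\{+1\})$. Then
$$L_{\mathcal D_B}(f_{B'})=|B\setminus B'|/|B|.$$
A positively labeled sample from $\mathcal X_d$ is consistent with $f_B$ exactly when $B$ contains its points. In that case it has probability $|B|^{-m}$ under $\mathcal D_B$.

**Notation for upper bounds.** Let $\mathcal Z$ be a set of size $k$, and let $P$ be a random distribution on $\mathcal Z$ that takes finitely many values. Given $P$, let $Z_1,Z_2,\dots,Y,W$ be independent draws from $P$. Write $S_n=(Z_1,\dots,Z_n)$, and let $s+z$ be the sample $s$ with $z$ appended. Define
$$Q_s=\mathbb E[P\mid S_n=s],\qquad I_n=\mathbb E\,\mathrm{KL}(Q_{S_n+Y}\,\|\,Q_{S_n}).$$
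Thus $Q_s$ is the conditional law of a fresh example, and it does not depend on the order of $s$.

We write $\|X\|_2=(\mathbb EX^2)^{1/2}$ and $\ln_+=\max\{\ln,0\}$. We often use $(\ln_+y)^2\le y$ and
$$h^2(Q,Q'):=\sum_z\big(\sqrt{Q(z)}-\sqrt{Q'(z)}\big)^2\le\mathrm{KL}(Q\|Q').$$

## 2 Sample Sizes that Preclude Estimability

In this section, probabilities are over $\mathcal D\sim\mathrm U(\mathbb D)$ and $S\sim\mathcal D^m$.

### 2.1 Inestimability with Optimal Constants

**Theorem 1.** *Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ have VC dimension $d$, and let $1\le m\le\sqrt d/2$. There are $\mathcal F\subseteq\mathcal H$ and a finite collection $\mathbb D$ of $\mathcal F$-realizable distributions such that every $\mathcal F$-interpolating rule $A$ and every estimator $\mathcal E$ satisfy*
$$\mathbb P\Big[\,|\mathcal E(S)-L_{\mathcal D}(A(S))|\ge\frac12-\frac{m+4}{2\sqrt d}-\frac1{2d^{1/4}}\Big]\ge\frac12-\frac{m+1}{\sqrt d}.$$

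See Appendix A for the proof. By Example 1, neither leading constant can be increased.

### 2.2 Inestimability up to Linear Sample Size

**Theorem 2.** *For every $\varepsilon_0\in(0,1/2)$ there is $c>0$ such that the following holds. Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ have VC dimension $d$, let $1\le m\le cd$, and let $0<\varepsilon\le\varepsilon_0$. There are $\mathcal F\subseteq\mathcal H$ and a finite collection $\mathbb D$ of $\mathcal F$-realizable distributions such that every $\mathcal F$-interpolating rule $A$ and every estimator $\mathcal E$ satisfy*
$$\mathbb P\big[\,|\mathcal E(S)-L_{\mathcal D}(A(S))|>\varepsilon\,\big]\ge c\,\min\Big\{1,\frac{\sqrt d}{\varepsilon^2m}\Big\}.$$

See Appendix B for the proof. In both theorems the distributions in $\mathbb D$ have different marginals on $\mathcal X$. The statement of Gastpar et al. (2025) allows this, although their construction uses a single marginal.

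## 3 Sufficient Sample Sizes for Estimability

Any theorem about all classes of VC dimension $d$ must apply to the class of all functions on $d$ points. For that class, Theorem 2 is nearly optimal.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds. Let $|\mathcal X|=d$, let $\mathcal F\subseteq\{\pm1\}^{\mathcal X}$, let $\mathbb D$ be a finite collection of $\mathcal F$-realizable distributions, and let $m\ge1$. There are an $\mathcal F$-interpolating rule $A$ and an estimator $\mathcal E$ with*
$$\mathbb E_{\mathcal D\sim\mathrm U(\mathbb D),\,S\sim\mathcal D^m}\big[(\mathcal E(S)-L_{\mathcal D}(A(S)))^2\big]\le C\,\frac{\sqrt d\,\ln^3(2dm)}{m}.$$

See Appendix C for the proof. By Markov's inequality, the probability in Theorem 2 cannot be increased by more than a factor $O(\log^3d)$. We do not know whether any logarithmic factor is necessary in Theorem 3. Particular classes on larger domains can be harder: parities remain inestimable at $m=d$ (Gastpar et al., 2024).

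## 4 A Characterization of the Worst Case

For the hardest rule at a fixed precision, the upper and lower bounds agree up to constants.

**Theorem 4.** *Let $\varepsilon\in(0,1/2)$ and $w=2+m/\sqrt d$. There are an absolute constant $C$ and a constant $c=c(\varepsilon)>0$ such that:*

1. *If $|\mathcal X|=d$, every learning rule is $\big(\varepsilon,\frac{C\ln w}{\varepsilon^4w},m\big)$-uniformly estimable with respect to all distributions on $\mathcal X\times\{\pm1\}$.*
2. *If $\mathcal H$ has VC dimension $d$ and $1\le m\le cd$, some $\mathcal H$-interpolating rule is not $\big(\varepsilon,\frac{c\ln w}{w},m\big)$-uniformly estimable with respect to the $\mathcal H$-realizable distributions.*

See Appendix D for the proof. We do not claim that the power of $\varepsilon$ in item 1 is optimal, or that our estimators can be computed efficiently.

## Appendix A: Proof of Theorem 1

Let $q\le d$ be a prime power, and let $n=\lfloor d/q\rfloor\ge d/(2q)$. Identify $[n]\times\mathbb F_q$ with a subset of $\mathcal X_d$. For a word $v\in\mathbb F_q^n$, let $f_v$ and $\mathcal D_v$ be the hypothesis and distribution of the set $\{(i,v(i)):i\in[n]\}$.

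The *weight* of a word is its fraction of nonzero coordinates, so $L_{\mathcal D_v}(f_{v'})$ is the weight of $v-v'$. A sample from $\mathcal D_v$ consists of $m$ uniform indices, forming a set $T\subseteq[n]$, together with the restriction $v|_T$.

Let $\beta>0$, and suppose that
$$\lambda:=1-\frac1q-\frac mn-\beta>0.$$
Consider a random word that is uniform outside a fixed set of at most $m$ coordinates. The uniform coordinates contribute mean at least $\lambda+\beta$ to its weight, with variance at most $1/(nq)\le2/d$. By Chebyshev's inequality,
$$\mathbb P[\text{weight}\ge\lambda]\ge1-\frac2{d\beta^2}.\tag{1}$$
Also, $r$ independent uniform vectors form a basis of $\mathbb F_q^r$ with probability
$$\prod_{i=1}^r(1-q^{-i})\ge1-\frac1{q-1}.\tag{2}$$

**Lemma 1.** *For each $r\in[m]$ there are $\mathcal F\subseteq\mathcal H$ and a finite collection $\mathbb D$ of $\mathcal F$-realizable distributions such that every $\mathcal F$-interpolating $A$ and every $\mathcal E$ satisfy*
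$$\mathbb P\big[|\mathcal E(S)-L_{\mathcal D}(A(S))|\ge\lambda/2\big]\ge\frac12\,\mathbb P[|T|=r]\Big(1-\frac1{q-1}\Big)\Big(1-\frac2{d\beta^2}\Big).$$

*Proof.* Draw independent uniform words $v_1,\dots,v_{r+1}$, and let $V=\operatorname{span}(v_1,\dots,v_r)$. Call an index sequence *good* if:

- $|T|=r$;
- $v_1|_T,\dots,v_r|_T$ form a basis of $\mathbb F_q^T$;
- the unique $u\in v_{r+1}+V$ that vanishes on $T$ has weight at least $\lambda$.

When the first two conditions hold, $u-v_{r+1}$ is determined by $T$, $v_1,\dots,v_r$ and $v_{r+1}|_T$. Given these, $u$ is uniform outside $T$. By (1), (2) and averaging, we can fix the words so that the index sequence is good with probability at least twice the claimed bound.

Let $\mathcal F$ and $\mathbb D$ consist of the $f_v$ and $\mathcal D_v$ for $v\in V\cup(v_{r+1}+V)$. A sample with a good index sequence is consistent with exactly two of these words. They differ by $u$, and they are equally likely given the sample. The rule outputs one of them, so its loss is $0$ or at least $\lambda$, each with conditional probability $1/2$. Any estimate is off by at least $\lambda/2$ in one of the two cases. $\square$

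*Proof of Theorem 1.* Let $\eta=m/\sqrt d\le1/2$, and note that $d\ge4$. Choose a power of two $q\in[1/\eta,2/\eta)$, and set $r=m$ and $\beta=d^{-1/4}$. Then $m/n\le2mq/d\le4/\sqrt d$. So $\lambda/2$ is at least the error in the theorem, which we may assume is positive.

Next, $n>m\sqrt d/2-1\ge(m-1)\sqrt d/2$, so Claim 1 in Appendix F gives $\mathbb P[|T|=m]\ge1-\eta$. The probability in Lemma 1 is therefore at least
$$\frac12(1-\eta)\cdot\frac{1-2\eta}{1-\eta}\cdot\Big(1-\frac2{\sqrt d}\Big)\ge\frac12-\frac{m+1}{\sqrt d}.\qquad\square$$

**Parameters for a fixed precision.** We will use the following choice twice. Given $\varepsilon_0\in(0,1/2)$, let $\beta=(1-2\varepsilon_0)/4$, and let $q\ge4$ be the least power of two with $1/q\le\beta$. If $1\le m\le cd$ for a small enough $c=c(\varepsilon_0)$, then
$$m/n\le\beta,\qquad n\ge256,\qquad 2/(d\beta^2)\le1/2,\qquad\lambda>2\varepsilon_0.\tag{3}$$

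## Appendix B: Proof of Theorem 2

Throughout, $c$ is sufficiently small, so $d\ge1/c$ is large. Set
$$K=\Big\lfloor\min\Big\{\frac1{300\varepsilon},\ \frac{\sqrt m}{d^{1/4}}\Big\}\Big\rfloor.$$

Suppose first that $K=0$. Then $\varepsilon>1/300$ or $m<\sqrt d$, so it suffices to obtain probability $\Omega(\min\{1,\sqrt d/m\})$ at precision $\varepsilon_0$. Use the parameters (3). By Claim 1, some $r\in[m]$ has $\mathbb P[|T|=r]\ge\frac34(1+4m/\sqrt n)^{-1}$, and Lemma 1 gives the result.

From now on $K\ge1$. We show that the error is at least $1/(256K)>\varepsilon$ with probability $\Omega(K^2\sqrt d/m)$. This suffices, since $K$ is at least half the minimum that defines it.

**Construction.** Let $\Delta=\lfloor d/(2K)\rfloor\ge d/(4K)$. Let $n_i=d-i\Delta$ for $0\le i\le K$, and put $n=n_K\ge d/2$.

Apply Claim 1 to $m$ draws from an $n$-element set. Since $1\le K^2\le m/\sqrt d$, the interval $J$ has at most $7m/\sqrt d$ elements. It is covered by at most $8m/(K^2\sqrt d)$ intervals of length $K^2$ that start in $J$. So some $r\in J$ satisfies
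$$\mathbb P[r\le|T|<r+K^2]\ge\frac{3K^2\sqrt d}{32\,m}.\tag{4}$$
Moreover, $r\ge3m/4\ge K$ and $r+K^2\le2m\le d/4$.

A uniform $n_i$-subset of an $n_{i-1}$-set contains $t$ prescribed elements with probability
$$p_i(t)=\prod_{s=0}^{t-1}\frac{n_i-s}{n_{i-1}-s}.$$
For $0\le t\le d/4$,
$$e^{1/(5K)}\le\frac{p_i(t)}{p_i(t+1)}=1+\frac\Delta{n_i-t}\le e^{2/K}.\tag{5}$$
For $i\in[K]$, define $r_i=r+(i-1)K$ and $b_i=1+\lceil1/p_i(r_i)\rceil$.

Build a random tree of depth $K$ with root $\mathcal X_d$. Each node at depth $i-1$ has $b_i$ children, which are independent uniform $n_i$-subsets of it. Let $\mathcal F$ and $\mathbb D$ consist of the $f_B$ and $\mathcal D_B$ for the leaves $B$. For now, count leaves with multiplicity.

**One level is ambiguous.** Fix $T\subseteq\mathcal X_d$ of size $t$, where $r_j\le t<r_j+K$ for some $j\in[K]$. Call a node *live* if it contains $T$. Write $p_i=p_i(t)$, $\mu_i=b_ip_i$ and $\nu_i=(b_i-1)p_i$. Since $(b_i-1)p_i(r_i)\in[1,2]$, (5) gives
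$$\nu_i\le2e^{-(j-i)/5}\ \ (i\le j),\qquad\nu_j\ge e^{-2},\qquad e^{(i-j-1)/5}\le\mu_i\le e^{4K}\ \ (i>j).$$
Also $p_i\le e^{-1/5}$, because $t\ge K$. Hence $1-p_i\ge e^{-p_i/(1-p_i)}\ge e^{-6p_i}$.

Let $E_1$ be the event that there is exactly one live node at each depth less than $j$, and there are exactly two at depth $j$. For an absolute constant $c_1>0$,
$$\mathbb P[E_1]=\Big(\prod_{i<j}\mu_i(1-p_i)^{b_i-1}\Big)\frac{\mu_j\nu_j}2(1-p_j)^{b_j-2}\ge\frac{e^{-2}}2e^{-6\sum_{i\le j}\nu_i}\prod_{i\le j}\mu_i\ge c_1\prod_{i\le j}\mu_i.\tag{6}$$

**The two branches are balanced.** Given $E_1$, let $N$ and $N'$ count the live leaves in the subtrees of the two live nodes at depth $j$. They are independent and identically distributed, with mean $\mu=\prod_{i>j}\mu_i\le e^{4K^2}$.

Let $N_i$ count the live nodes at depth $i$ in the first subtree. Given $N_{i-1}$, it is binomial with parameters $b_iN_{i-1}$ and $p_i$. Thus $\mathbb EN_i^2\le\mu_i^2\,\mathbb EN_{i-1}^2+\mathbb EN_i$, and
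$$\frac{\mathbb EN^2}{\mu^2}\le1+\sum_{i>j}\frac1{\mathbb EN_i}\le1+\sum_{s\ge0}e^{-s/5}\le7.$$
Put $M=\min\{N,N'\}$. By Cauchy–Schwarz, still conditionally on $E_1$,
$$\mu^4=(\mathbb E[NN'])^2\le\mathbb E[M]\;\mathbb E\big[M\max\{N,N'\}^2\big]\le\mathbb E[M]\cdot14\mu^3.$$
Hence $\mathbb E[M\mid E_1]\ge\mu/14$.

**The two branches give different losses.** Condition on which nodes are live. The live children of a live node are then independent and uniform among its subsets of the required size that contain $T$.

Let $B,B'$ be live leaves whose last common ancestor has depth $i$. Given that ancestor, $B\setminus T$ and $B'\setminus T$ are independent uniform $(n-t)$-subsets of an $(n_i-t)$-set. So $|B\setminus B'|/n$ has mean
$$\ell_i=\frac{n-t}n\Big(1-\frac{n-t}{n_i-t}\Big).$$
These means decrease with $i$, and
$$\ell_{j-1}-\ell_j=\frac{(n-t)^2\Delta}{n(n_{j-1}-t)(n_j-t)}\ge\frac1{64K}.$$

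Let $E_2$ be the event that, for every ordered pair of live leaves, $|B\setminus B'|/n$ is within $1/(256K)$ of its mean. By Hoeffding's inequality for sampling without replacement, a given pair violates this with probability at most $\zeta=2\exp(-d/(256K)^2)$. On $E_1$, the conditional probability that $E_2$ fails is therefore at most
$$\min\{1,(N+N')^2\zeta\}\le(N+N')\sqrt\zeta.$$
Since $M(N+N')\le2NN'$,
$$\mathbb E[M\mathbf 1_{E_2}\mid E_1]\ge\frac\mu{14}-2\sqrt\zeta\,\mu^2\ge\frac\mu{28}.\tag{7}$$
The last step holds for small $c$, because $\mu\le e^{4K^2}$ and $d/K^2\ge K^2/c^2$.

**Conclusion.** Let $G(T)=M$ on $E_1\cap E_2$, and let $G(T)=0$ otherwise. By (6) and (7),
$$\mathbb E\,G(T)\ge\frac{c_1}{28}\prod_{i=1}^Kb_ip_i(t).$$

Suppose that $E_1\cap E_2$ holds, and consider a positively labeled sample with point set $T$. An interpolating rule outputs $f_{B'}$ for a live leaf $B'$. Its loss is at most $\ell_j+1/(256K)$ on the live leaves in the branch of $B'$. It is at least $\ell_{j-1}-1/(256K)$ on those in the other branch. These thresholds differ by at least $1/(128K)$. So any estimate is off by at least $1/(256K)$ for at least $G(T)$ live leaves.

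For a fixed tree, every rule and estimator therefore fail with probability at least
$$\sum_x\frac{G(T_x)}{n^m\prod_ib_i},$$
where $x$ ranges over the sequences in $\mathcal X_d^m$ whose point set $T_x$ has size in $[r,r+K^2)$. The expectation of this sum over the tree is at least
$$\frac{c_1}{28}\sum_xn^{-m}\prod_ip_i(|T_x|)=\frac{c_1}{28}\,\mathbb P[r\le|T|<r+K^2].$$
The equality holds because $\prod_ip_i(|T_x|)$ is the probability that a uniform $n$-subset of $\mathcal X_d$ contains $T_x$. By (4), some tree gives failure probability $\Omega(K^2\sqrt d/m)$.

Finally, if several leaves equal the same set $B$, replace the copies of $\mathcal D_B$ by distinct distributions with the same support, arbitrarily close to $\mathcal D_B$. This changes all losses and probabilities arbitrarily little. Since $1/(256K)>\varepsilon$, the theorem follows. $\square$

## Appendix C: Proof of Theorem 3

A *state* is a pair $\omega=(Q,\Gamma)$, where $Q$ is a distribution with full support on $\mathcal Z$, and $\Gamma$ is a positive semidefinite $k\times k$ matrix with unit diagonal. For a state, put
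$$R=\operatorname{diag}(\sqrt Q),\qquad\rho=R\,\Gamma R.$$
Then $\rho$ is positive semidefinite, with diagonal $Q$ and trace $1$. Primed symbols refer to a second state $\omega'$, and $\|\cdot\|_F$ is the Frobenius norm.

The first lemma constructs a score for predicting a state.

**Lemma 2.** *Let $0<\tau\le1/2$ and $\ell=\ln(1+1/\tau)$. There is a function $u(\omega;\omega')$, affine in $\omega'$ and with $|u|\le3\ell$, such that*
$$u(\omega';\omega')-u(\omega;\omega')\ge\tfrac14\big\|\sqrt{\rho'}-\sqrt\rho\big\|_F^2-21\ell^2h^2(Q,Q')-4k\tau.$$

*Proof.* Let $\phi(a)=(a+\tau)\ln(1+a/\tau)-a$. Then $\phi(0)=0$, and $0\le\phi'\le\ell$ on $[0,1]$. Put $\Lambda=\phi'(\rho)$ and $\tilde\rho=R\,\Gamma'R$, and define
$$u(\omega;\omega')=\operatorname{tr}\phi(\rho)+\operatorname{tr}\big(\Lambda(\tilde\rho-\rho)\big)+\sum_z\big(Q'(z)-Q(z)\big)\frac{(\Lambda\rho)_{zz}}{Q(z)}.$$
This is affine in $\omega'$. Each of the three terms has absolute value at most $\ell$, because $0\preceq\Lambda\preceq\ell I$ and $0\preceq\Lambda\rho\preceq\ell\rho$.

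Write $x=\|\sqrt{\rho'}-\sqrt\rho\|_F$ and $h=h(Q,Q')$. Let $G=R'R^{-1}-I$, so that $\rho'=(I+G)\tilde\rho(I+G)$. Expanding gives
$$u(\omega';\omega')-u(\omega;\omega')=D+2\operatorname{tr}\big(G(\tilde\rho-\rho)\Lambda\big)+\operatorname{tr}(\Lambda G\tilde\rho G)-\operatorname{tr}(G^2\Lambda\rho),\tag{8}$$
where $D=\operatorname{tr}[\phi(\rho')-\phi(\rho)-\Lambda(\rho'-\rho)]$. The third term is nonnegative. Also $\operatorname{tr}(G^2\Lambda\rho)\le\ell\sum_zG_{zz}^2Q(z)=\ell h^2$.

To bound $D$, we use the standard proof of Klein's inequality. For scalars $a,b\ge0$,
$$\phi(a)-\phi(b)-\phi'(b)(a-b)=(a+\tau)\ln\frac{a+\tau}{b+\tau}-(a-b)\ge\big(\sqrt{a+\tau}-\sqrt{b+\tau}\big)^2.$$
Sum this over the eigenvalues $a$ of $\rho'$ and $b$ of $\rho$, weighted by the squared inner products of the corresponding orthonormal eigenvectors. The result is $D\ge\|\sqrt{\rho'+\tau I}-\sqrt{\rho+\tau I}\|_F^2$. Hence $x\le\sqrt D+2\sqrt{k\tau}$, and so $D\ge x^2/2-4k\tau$.

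For the second term of (8), let $M=(I+G)^{-1}\sqrt{\rho'}$. Then $MM^\top=\tilde\rho$ and $\sqrt{\rho'}-M=GM$. Both $\rho$ and $\tilde\rho$ have diagonal $Q$, so
$$\|GM\|_F=\|\sqrt\rho\,G\|_F=h,\qquad\|M-\sqrt\rho\|_F\le h+x.$$
Now $\tilde\rho-\rho=M(M-\sqrt\rho)^\top+(M-\sqrt\rho)\sqrt\rho$, and $\sqrt\rho$ commutes with $\Lambda$. Therefore
$$\big|\operatorname{tr}(G(\tilde\rho-\rho)\Lambda)\big|\le\big|\operatorname{tr}(GM(M-\sqrt\rho)^\top\Lambda)\big|+\big|\operatorname{tr}(\sqrt\rho\,G(M-\sqrt\rho)\Lambda)\big|\le2\ell h(h+x).$$
Substitute these bounds in (8), and use $4\ell hx\le x^2/4+16\ell^2h^2$ and $\ell\ge1$. $\square$

**Lemma 3.** *Let $k\ge2$ and $m\ge3$. Let $g\in\{\pm1\}^{\mathcal Z}$ be jointly distributed with $P$, and let the examples be independent draws from $P$ given $(P,g)$. Let $\Gamma_s$ be the conditional mean of $gg^\top$ given the sample $s$, and let $\Sigma_s$ be the conditional covariance matrix of the vector $P$. Then*
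$$\mathbb E\operatorname{tr}(\Sigma_{S_m}\Gamma_{S_m})=O\big(\sqrt k\,\ln^3(km)/m\big).$$

*Proof.* We may assume that $P$ has full support. Indeed, mix $P$ with the uniform distribution and let the mixing weight tend to $0$. The left side converges, since the trace is bounded and is continuous at every sample of positive probability.

Let $\omega^*=(P,gg^\top)$. Its conditional mean given $s$ is the state $\omega_s=(Q_s,\Gamma_s)$, with associated matrix $\rho_s$. Writing $e_z$ for the standard basis vectors, define
$$\gamma_s(z)=\sqrt{\rho_s}\,e_z\big/\sqrt{Q_s(z)}.$$
These are unit vectors with Gram matrix $\Gamma_s$, and they do not depend on the order of $s$.

*Step 1: the vectors are stable.* Let $n\in\{m-2,m-1\}$ and $S=S_n$. Take $u$ from Lemma 2 with $\tau=1/(km)$. Applying Lemma 4 conditionally on $\omega^*$ gives
$$\mathbb E\big[u(\omega_{S+Y};\omega^*)-u(\omega_{S+Z_1};\omega^*)\big]\le3\ell\sqrt{2k}/n.$$
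Add and subtract $u(\omega_S;\omega^*)$. Since $u$ is affine in its second argument, the left side equals
$$\mathbb E\big[u(\omega_{S+Y};\omega_{S+Y})-u(\omega_S;\omega_{S+Y})\big]+\mathbb E\big[u(\omega_S;\omega_S)-u(\omega_{S+Z_1};\omega_S)\big].$$
Apply Lemma 2 to both terms, and bound the two Hellinger terms by (11) in Appendix E. This yields
$$\tfrac14\,\mathbb E\big\|\sqrt{\rho_{S+Y}}-\sqrt{\rho_S}\big\|_F^2\le\big(3\ell+21\ell^2(1+\ln k)\big)\frac{\sqrt{2k}}n+\frac8m.$$
For each $z$,
$$\sqrt{Q_{S+Y}(z)}\,\big(\gamma_{S+Y}(z)-\gamma_S(z)\big)=\big(\sqrt{\rho_{S+Y}}-\sqrt{\rho_S}\big)e_z-\big(\sqrt{Q_{S+Y}(z)}-\sqrt{Q_S(z)}\big)\gamma_S(z).$$
Sum the squared norms over $z$ and use (11) again. Since $W$ has law $Q_{S+Y}$ given $S+Y$,
$$\beta_n:=\mathbb E\|\gamma_{S+Y}(W)-\gamma_S(W)\|^2=O\big(\sqrt k\,\ln^3(km)/m\big).\tag{9}$$

*Step 2: leave-one-out estimation.* Now let $S=S_m$ and $\theta=\sum_zP(z)\gamma_S(z)$. Then
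$$\mathbb E\operatorname{tr}(\Sigma_S\Gamma_S)=\mathbb E\|\theta-\mathbb E[\theta\mid S]\|^2\le\mathbb E\|\theta-\hat\theta\|^2$$
for any function $\hat\theta$ of $S$. Let $S^{-i}$ be $S$ without its $i$th example, and choose $\hat\theta=\frac1m\sum_i\gamma_{S^{-i}}(Z_i)$.

Define $\theta_i=\sum_zP(z)\gamma_{S^{-i}}(z)$ and $\xi_i=\gamma_{S^{-i}}(Z_i)-\theta_i$. Then $\mathbb E\|\xi_i\|^2\le1$, and Jensen's inequality gives $\mathbb E\|\theta-\theta_i\|^2\le\beta_{m-1}$.

For $j\ne i$, define $\xi_{ij}$ like $\xi_i$, but with the $j$th example also removed. Both $\xi_i$ and $\xi_{ij}$ have mean zero over $Z_i$, given $P$ and the other examples, and $\xi_{ji}$ does not involve $Z_i$. The same holds with $i$ and $j$ exchanged. Consequently,
$$\mathbb E\langle\xi_i,\xi_j\rangle=\mathbb E\langle\xi_i-\xi_{ij},\,\xi_j-\xi_{ji}\rangle\le\beta_{m-2}.$$
Since $\hat\theta-\theta=\frac1m\sum_i\xi_i+\frac1m\sum_i(\theta_i-\theta)$, we obtain
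$$\mathbb E\|\hat\theta-\theta\|^2\le2/m+2\beta_{m-2}+2\beta_{m-1}.$$
The lemma follows from (9). $\square$

*Proof of Theorem 3.* We may assume $m\ge3$. Let $\mathcal Z=\mathcal X\times\{\pm1\}$, so $k=2d$, and let $P\sim\mathrm U(\mathbb D)$. For each $\mathcal D\in\mathbb D$, choose $f_{\mathcal D}\in\mathcal F$ with loss $0$ on $\mathcal D$. For a hypothesis $f$, put $g_f(x,y)=yf(x)$. Then $L_P(f)=(1-\langle P,g_f\rangle)/2$. We apply Lemma 3 with $g=g_{f_P}$.

Fix a sample $s$ of positive probability. Every $f$ in the posterior support of $f_P$ belongs to $\mathcal F_s$. The posterior average of $g_f^\top\Sigma_sg_f$ over these $f$ is $\operatorname{tr}(\Sigma_s\Gamma_s)$. So we can choose $A(s)\in\mathcal F_s$ with
$$\operatorname{Var}\big(L_P(A(s))\mid S=s\big)\le\tfrac14\operatorname{tr}(\Sigma_s\Gamma_s).$$
Extend $A$ to the remaining samples in any $\mathcal F$-interpolating way. The estimator $\mathcal E(s)=\mathbb E[L_P(A(s))\mid S=s]$ then has the required error by Lemma 3. $\square$

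## Appendix D: Proof of Theorem 4

*Proof of item 1.* We may assume $m\ge\sqrt d$, since otherwise the stated failure probability exceeds $1$. Let $\mathcal Z=\mathcal X\times\{\pm1\}$, and first let $P$ follow any finitely supported prior.

Put $L=L_P(A(S_m))$ and $L_i=\mathbb E[L\mid S_{m+i}]$. Thus $L_i$ is the loss of $A(S_m)$ under $Q_{S_{m+i}}$. The additional examples are used only in the analysis. By orthogonality of martingale increments, Pinsker's inequality and Lemma 5,
$$\mathbb E(L_t-L_0)^2\le\frac12\sum_{i=0}^{t-1}I_{m+i}\le\frac{25\,t\sqrt{2d}}m.$$

Let $\hat L$ be the empirical loss of $A(S_m)$ on $Z_{m+1},\dots,Z_{m+t}$. Hoeffding's lemma gives $\mathbb Ee^{a(L-\hat L)}\le e^{a^2/(8t)}$ for all real $a$. By Jensen's inequality, the same bound holds for $L_t-\hat L=\mathbb E[L-\hat L\mid S_{m+t}]$. So each of $|L-\hat L|$ and $|L_t-\hat L|$ exceeds $\varepsilon/8$ with probability at most $2e^{-t\varepsilon^2/32}$. Taking $t=\lceil32\ln(w)/\varepsilon^2\rceil$,
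$$\mathbb P[|L-L_0|>\varepsilon/2]\le\frac4w+\frac{400\,t\sqrt{2d}}{\varepsilon^2m}=:\delta=O\Big(\frac{\ln w}{\varepsilon^4w}\Big).$$
Rounding $L_0$ to the nearest multiple of $\varepsilon$ gives an estimator that fails at precision $\varepsilon$ with probability at most $\delta$ under the prior.

There are finitely many estimators with values in $\varepsilon\mathbb Z\cap[0,2]$. By the minimax theorem, for each finite set of distributions some mixture of these estimators fails with probability at most $\delta$ on every member. By compactness of the set of mixtures, one mixture does so for all distributions.

Let $\mathcal E(s)$ be a median of that mixture's output on $s$. Whenever $\mathcal E(s)$ is off by more than $\varepsilon$, so is at least half of the mixture. Hence $\mathcal E$ fails with probability at most $2\delta$ on every distribution. $\square$

*Proof of item 2.* Use the notation of Appendix A and the parameters (3) with $\varepsilon_0=\varepsilon$. Let $J$ be the interval of Claim 1, and set
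$$M=1+4m/\sqrt n,\qquad p=\lfloor\log_qM\rfloor,\qquad J'=\{t-i:t\in J,\ 0\le i\le p\}.$$
We have $p\le M-1\le m/4$ and $\min J\ge3m/4$. So $J'\subseteq[m]$ and $|J'|\le2M$.

Draw independent uniform words $v_1,\dots,v_m$, and let $V_j=\operatorname{span}(v_1,\dots,v_j)$. Call an index sequence *good* if $t=|T|$ lies in $J$ and $v_1|_T,\dots,v_t|_T$ form a basis of $\mathbb F_q^T$. By Claim 1 and (2), we can fix the words so that this has probability at least $\frac34\cdot\frac23=\frac12$.

Define $A$ as follows. On a sample that reveals $y\in\mathbb F_q^T$, find the first of $V_0,\dots,V_m$ that contains a word $v$ with $v|_T=y$, and output $f_v$. In all other cases, output a consistent hypothesis from $\mathcal H$ if there is one.

We compare two priors on the true word. Under the first it is uniform in $\mathbb F_q^n$. Under the second we draw $j$ uniformly from $J'$, and then draw a uniform word from $V_j$.

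Condition on a good index sequence, and let $t-p\le j\le t$. Exactly $q^j-q^{j-1}$ patterns $y$ are restrictions of a word in $V_j$ but not of a word in $V_{j-1}$. On such a pattern, $A$ outputs the unique matching word in $V_j$.

- Under the first prior, $y$ appears and the loss is at least $\lambda$ with probability at least $q^{-t}/2\ge q^{-j}/(2M)$, by (1).
- Under the second prior, $y$ appears and the loss is $0$ with probability at least $q^{-j}/(2M)$.

Since $\lambda>2\varepsilon$, the estimate made on this sample fails on one of these two events. Sum over $y$, over $j$, and over good index sequences. The failure probabilities under the two priors add up to at least
$$\frac12\cdot(p+1)\cdot\frac{1-1/q}{2M}\ge\frac{3(p+1)}{16M}.$$
So some realizable distribution has failure probability at least $3(p+1)/(32M)$. Finally, $M\le4\sqrt{2q}\,w$ and $p+1\ge\frac12\log_q(qM)\ge\frac12\log_qw$. $\square$

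## Appendix E: Technical Lemmas for Estimability

In this appendix, $S=S_n$. The first lemma says that, once order is ignored, repeating an example is hard to distinguish from drawing a new one.

**Lemma 4.** *Let $P$ be a fixed distribution with full support on $\mathcal Z$, let $n\ge1$, and let $u$ be a symmetric function on $\mathcal Z^{n+1}$. Then*
$$\big|\mathbb E[u(S+Y)-u(S+Z_1)]\big|\le\frac{\sqrt{2k}}n\,\|u(S+Y)\|_2.$$
*Moreover, if $P(B)\ge1/2$ and $a=\mathbf 1_B/P(B)$, then*
$$\big|\mathbb E[u(S+Y)-a(Z_1)u(S+Z_1)]\big|\le\Big(\frac2{\sqrt n}+\frac{\sqrt{8|B|}}n\Big)\|u(S+Y)\|_2.$$

*Proof.* Let $\kappa(x,y)=a(x)\mathbf 1[x=y]/P(x)$. Let $U$ be the average of $\kappa$ over the $\binom{n+1}2$ pairs of positions in $S+Y$. By symmetry of $u$,
$$\mathbb E[a(Z_1)u(S+Z_1)]=\mathbb E[\kappa(Z_1,Y)\,u(S+Y)]=\mathbb E[U\,u(S+Y)].$$
We have $\mathbb E[\kappa(x,Y)]=a(x)$, $\mathbb EU=1$ and $\mathbb E[\kappa(Z_1,Y)^2]=|B|/P(B)^2$. Disjoint pairs contribute independent terms to $U$. Pairs sharing one position have covariance $\operatorname{Var}(a(Z_1))=1/P(B)-1$. Hence
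$$\operatorname{Var}(U)\le\frac{4(n-1)(1/P(B)-1)+2|B|/P(B)^2}{n(n+1)}.$$
Both statements follow from Cauchy–Schwarz, the first with $B=\mathcal Z$. $\square$

Now let $P$ be random, with full support. Since $W$ has law $Q_{S+Y}$ given $S+Y$, and law $Q_S$ given $S$,
$$I_n+\mathbb E\,\mathrm{KL}(Q_S\|Q_{S+Z_1})=\mathbb E\big[\ln Q_{S+Y}(W)-\ln Q_{S+Z_1}(W)\big].\tag{10}$$
We have $\mathbb E[1/(kQ_{S+Y}(W))]=1$, and so $\|\ln Q_{S+Y}(W)\|_2\le1+\ln k$. Apply Lemma 4 conditionally on $P$, with $u(s)=\sum_zP(z)\ln Q_s(z)$. This gives
$$\mathbb E\,h^2(Q_{S+Y},Q_S)+\mathbb E\,h^2(Q_S,Q_{S+Z_1})\le(1+\ln k)\frac{\sqrt{2k}}n.\tag{11}$$

Theorem 4 needs a bound on $I_n$ without the logarithm. We obtain it by repeating only examples of large probability, and predicting only examples of small probability.

**Lemma 5.** *For every finitely supported prior and every $n\ge1$, $\ I_n\le50\sqrt k/n$.*

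*Proof.* The quantity $I_n$ is the conditional mutual information $I(Y;W\mid S)$, which is continuous in the joint law. So we may assume full support. Since $I_1\le\ln k$, we may also assume $n\ge2$.

Let $r_s(z)=\ln(Q_s(z)/P(z))$ and $\alpha=2+\sqrt{1+k/n}$. We first show that
$$\|r_S(W)\|_2,\quad\|r_{S+Y}(W)\|_2,\quad\|r_{S+Y}(Z_1)\|_2\ \le\ \alpha.\tag{12}$$
Let the relevant sample have size $n'\in\{n,n+1\}$, counts $N_z$, and predictive distribution $Q$.

- For the first two bounds, put $\tilde P(z)=(N_z+1)/(n'+k)$. Then $|r|\le\ln_+(Q/P)+\ln_+(\tilde P/Q)+\ln_+(P/\tilde P)$. At $W$, the first two ratios have mean $1$. The third has mean at most $1+k/n$, because $\mathbb E[1/(N_z+1)\mid P]\le1/((n'+1)P(z))$.
- For the last bound, put $\hat P(z)=N_z/(n+1)$. Then $|r|\le\ln_+(P/Q)+\ln_+(Q/\hat P)+\ln_+(\hat P/P)$. At $Z_1$, the first ratio has mean $1$. The second has mean at most $1$, because $Z_1$ has law $\hat P$ given the counts. The third has mean $(n+k)/(n+1)$.

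In each case, $(\ln_+y)^2\le y$ gives (12).

If $n>k$, apply Lemma 4 to (10) with $u(s)=\sum_zP(z)r_s(z)$. This gives $I_n\le\alpha\sqrt{2k}/n\le5\sqrt k/n$. So assume $n\le k$.

Given $P$, let $\vartheta$ be a median of $P(Z)$ for $Z\sim P$. Let $B=\{z:P(z)\ge\vartheta\}$ and $B'=\{z:P(z)\le\vartheta\}$. Put $a=\mathbf 1_B/P(B)$ and $b=\mathbf 1_{B'}/P(B')$. Under $P$, both functions have mean $1$ and variance at most $1$, and both are bounded by $2$. Also, $P(z)\le1/|B|$ for $z\in B'$.

By Bayes' rule, we can define
$$\iota(x,y):=r_{S+x}(y)-r_S(y)=r_{S+y}(x)-r_S(x).$$
Then $I_n=\mathbb E\,\iota(Y,W)$. We bound this in four steps.

*Step 1: reweighting $W$.* Given $(P,S,Y)$, the variable $1-b(W)$ has mean zero. So
$$\mathbb E[(1-b(W))\,\iota(Y,W)]=\mathbb E[(1-b(W))\,r_{S+W}(Y)].$$
By symmetry, $1-b(W)$ can be replaced on the right by its average over the $n+1$ entries of $S+W$. Cauchy–Schwarz and (12) give
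$$I_n\le\mathbb E[b(W)\,\iota(Y,W)]+\alpha/\sqrt n.$$

*Step 2: replacing $Y$ by a repeated example.* Let $u(s)=\sum_zP(z)b(z)r_s(z)$. Then
$$\mathbb E[b(W)\iota(Y,W)]-\mathbb E[a(Z_1)b(W)\iota(Z_1,W)]=\mathbb E[u(S+Y)-a(Z_1)u(S+Z_1)]+\mathbb E[(a(Z_1)-1)u(S)].\tag{13}$$
By Jensen's inequality and (12), $u(S)$ and $u(S+Y)$ have norm at most $\sqrt2\alpha$. Averaging $a-1$ over the entries of $S$ bounds the last term of (13) by $\alpha\sqrt{2/n}$.

For $z\in B'$,
$$|r_s(z)|\le\ln_+\frac{Q_s(z)}{P(z)}+\ln_+\frac1{kQ_s(z)}+\ln\frac k{|B|}.$$
At $s=S+Y$ and $z=W$, the first two ratios have mean $1$. Moreover, $|B|\ln^2(k/|B|)\le k$. Thus
$$\big\|\sqrt{|B|}\,u(S+Y)\big\|_2\le\big\|\sqrt{|B|\,b(W)}\;r_{S+Y}(W)\big\|_2\le3\sqrt{2k}.$$
By Lemma 4, applied conditionally on $P$, (13) is at most $3\alpha\sqrt{2/n}+12\sqrt k/n$.

*Step 3: removing the weight on $W$.* As in Step 1,
$$\mathbb E[a(Z_1)(b(W)-1)\,\iota(Z_1,W)]=\mathbb E[a(Z_1)(b(W)-1)\,r_{S+W}(Z_1)].$$
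Averaging $b-1$ over $Z_2,\dots,Z_n,W$ bounds this by $\alpha\sqrt{2/n}$.

*Step 4: the repeated example carries little information.* Let $\xi$ be a bit that equals $1$ with probability $a(Z_1)/2$, given $P$ and all the examples. Then $\mathbb E[a(Z_1)\iota(Z_1,W)]=2\,\mathbb E[\xi\,\iota(Z_1,W)]$.

Consider predicting $W$ by $Q_{S+Z_1}$ when $\xi=1$, and by $Q_S$ when $\xi=0$. This prediction depends only on $(S,\xi)$. Gibbs' inequality therefore gives
$$\mathbb E[\xi\,\iota(Z_1,W)]\le H(W\mid S)-H(W\mid S,\xi)=H(\xi\mid S)-H(\xi\mid S,W),$$
where $H$ is Shannon entropy.

Let $S^-=(Z_2,\dots,Z_n)$, and let $\pi(\cdot\mid Z_1,S^-+W)$ be the conditional law of $\xi$ given $(S,W)$. It is symmetric in the entries of $S^-+W$. By Gibbs' inequality again,
$$H(\xi\mid S)-H(\xi\mid S,W)\le\mathbb E\big[\ln\pi(\xi\mid Z_1,S^-+W)-\ln\pi(\xi\mid Z_1,S^-+Z_2)\big].$$
These logarithms are finite by full support. The first has second moment at most $\mathbb E[1/\pi(\xi\mid Z_1,S^-+W)]\le2$. Lemma 4, applied to $S^-$ conditionally on $(P,Z_1,\xi)$, bounds the right side by $2\sqrt k/(n-1)$. Hence $\mathbb E[a(Z_1)\iota(Z_1,W)]\le8\sqrt k/n$.

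Add the four steps and use $\alpha\le(2+\sqrt2)\sqrt{k/n}$. We obtain
$$I_n\le\frac{(1+4\sqrt2)\,\alpha}{\sqrt n}+\frac{20\sqrt k}n\le\frac{50\sqrt k}n.\qquad\square$$

## Appendix F: Miscellaneous Lemmas

**Claim 1.** *Let $T$ be the set of values of $m$ independent uniform draws from an $n$-element set. Let $J$ be the set of integers in $[1,m]$ within $2m/\sqrt n$ of $\mathbb E|T|$. Then*
$$\mathbb P[|T|<m]\le\frac{m(m-1)}{2n},\qquad\mathbb P[|T|\in J]\ge\frac34,\qquad|J|\le1+\frac{4m}{\sqrt n}.$$
*If $n\ge\max\{256,4m\}$, then also $\min J\ge3m/4$.*

*Proof.* The number of equal pairs of draws is at least $m-|T|$, and it has mean $m(m-1)/(2n)$. This gives the first inequality. It also gives $\mathbb E|T|\ge7m/8$ when $n\ge4m$, which implies the last assertion.

Resampling one draw changes $|T|$ by at most $1$. It lowers $|T|$ only if the new value equals another draw, which has probability at most $m/n$. The Efron–Stein inequality gives $\operatorname{Var}|T|\le m^2/n$, and Chebyshev's inequality gives $\mathbb P[|T|\in J]\ge3/4$. The bound on $|J|$ is immediate. $\square$

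**Theorem 5 (Hoeffding, 1963).** *Let $X$ be a sum of $t$ values in $[0,1]$ that are either independent, or drawn without replacement from a finite population. Then $\mathbb Ee^{a(X-\mathbb EX)}\le e^{ta^2/8}$ for all real $a$, and $\mathbb P[|X-\mathbb EX|\ge x]\le2e^{-2x^2/t}$ for all $x>0$.*
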